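# A Combinatorial Dimension for Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the reward classes on which Thompson sampling succeeds. Consider an arbitrary class over $K$ actions, and the number of steps the algorithm needs to reach accuracy $\epsilon$ under the worst prior. Up to a polynomial and factors of $1/\epsilon$ and $\ln K$, this number is determined by a combinatorial parameter, the *masked dissimilarity dimension*. If the dimension is below $d$ at every scale, the Bayesian regret is $\tilde O(d^9\sqrt T)$, regardless of the size or covering number of the class. If it is at least $d$, some prior stalls the algorithm for $\Omega(\sqrt d)$ steps. The characterization shows that Thompson sampling can be exponentially suboptimal even when there are no informative actions for it to overlook. We prove that repeating each sampled action removes this failure for every class. The main tool is the method of hypergraph containers.

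## 1 Introduction

In *interactive estimation*, introduced by Brukhim, Dudík, Pacchiano and Schapire [3], a learner queries candidates for an unknown target and sees noisy evaluations of them. They bounded regret by their *dissimilarity dimension* together with a covering number, and proposed the dimension as an account of what makes interactive learning hard. They later proved that no combinatorial dimension characterizes the optimal query complexity of bandit learning [4]. The obstruction is an *informative action*, which reveals the optimum while leaving the rest of the problem intact.

This obstruction need not affect algorithms that play only candidate optima. The most prominent of these is Thompson sampling [18], which draws a candidate from the posterior and plays its best action. We ask whether a combinatorial dimension characterizes Thompson sampling, and whether informative actions are the only way to beat it.

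The answer to the first question is yes. The answer to the second is no, but it becomes yes, up to polynomial factors, after a small change to the algorithm. Our contributions are:

- **Characterization.** We define the masked dissimilarity dimension and prove upper and lower bounds for Thompson sampling that are polynomial in it. Both hold for every reward class (Theorems 2 and 4, Corollary 5).
- **No estimation term.** The upper bound has rate $\sqrt T$ and is logarithmic in the number of actions. It applies even when the reward function is far too complex to estimate.
- **A failure and its repair.** We give a class on which Thompson sampling has regret $\Omega(\sqrt K)$, although binary search solves every sub-problem (Proposition 7). With repeated actions, Thompson sampling is always within a polynomial of the best algorithm on the hardest sub-problem (Corollary 8).

**Related work.** The general analyses of Thompson sampling use either the eluder dimension with a covering number [13], or the information ratio with the entropy of the optimal action [14] or of a fixed compression of the model [7]. These give sufficient conditions. Failures are known for particular problems, including revealing actions and sparse linear bandits [15] and high-dimensional convex bandits [1]. Sellke and Valiant [17] show that Thompson sampling is 2-competitive for mistakes when the arms are independent. We know of no earlier two-sided result for arbitrary classes.

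For optimal algorithms, the decision-estimation coefficient [9] leaves a gap given by an estimation term. Fractional covering numbers [6, 11] characterize learnability with an exponential gap.

Our dimension combines the common level in the definition of [3] with the star number [10] and with shattering. The upper bound uses the information accounting of [14], applied to a compression of the model that changes over time. That compression comes from hypergraph containers [2, 16]. The first half of the proof of Lemma 1 adapts the argument of Campos and Samotij [5]. The lower bound uses the fact, familiar from distribution testing [12], that independent perturbations are invisible until some point is sampled twice.

## 2 Setting

We use the bandit form of interactive estimation. There is a set $\mathcal A$ of $K\ge2$ actions. An *alternative* is a pair $z=(f,a)$ with $f:\mathcal A\to[0,1]$ and $a\in\arg\max f$. A problem is an arbitrary set $\mathcal Z$ of alternatives.

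The target $z^*=(f^*,a^*)$ is drawn from a known prior on $\mathcal Z$. Playing $b$ returns an independent reward in $[0,1]$ with mean $f^*(b)$, whose law is a known function of $(z^*,b)$. Measurability is assumed throughout. If $b_t$ is played at step $t$, the regret is $\sum_{t\le T}(f^*(a^*)-f^*(b_t))$.

The next two examples have $\mathcal A=\{1,\dots,K\}$.

**Example 1 (Two sides).** The alternatives are all $(f,i)$ such that $f(i)=1$, the values of $f$ on one side of $i$ lie in $[0,\frac14]$, and those on the other side lie in $[\frac12,\frac34]$.

**Example 2 (Masked search).** The alternatives are all $(f,i)$ with $f(i)=1$, $f(j)=\frac12$ for $j>i$, and $f(j)\in\{\frac14,\frac34\}$ for $j<i$.

Both classes have exponentially large covering numbers, and both can be solved by binary search. Thompson sampling succeeds on the first and fails on the second. The following definition separates them.

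**Definition 1 (Masked dissimilarity dimension).** A *masked star* of size $d$ and gap $g>0$ consists of distinct actions $a_1,\dots,a_d$, a level $c\in[0,1]$, and numbers $0\le\ell_{ij}\le c\le u_{ij}\le1$ for $i\ne j$, with the following property. For every $i$ and every $y\in\prod_{j\ne i}\{\ell_{ij},u_{ij}\}$, there is $(f,a_i)\in\mathcal Z$ such that

$$f(a_i)\ge c+g\qquad\text{and}\qquad |f(a_j)-y_j|\le\frac{g+|y_j-c|}{d}\quad\text{for all }j\ne i.$$

The star is *plain* if every $\ell_{ij}$ and $u_{ij}$ equals $c$. The *masked dissimilarity dimension* $\mathtt M(\mathcal Z,\epsilon)$ is the largest size of a masked star of gap at least $\epsilon$, or $0$ if there is none. We write $\mathtt S(\mathcal Z,\epsilon)$ for the same quantity restricted to plain stars.

In a plain star, any one of $d$ actions can be the optimum while the others all look alike. It is a two-sided version of the sequences in [3]. In a masked star, the other actions need not have value near $c$. It is enough that each can be placed above or below $c$ independently of the rest.

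## 3 Algorithms and upper bounds

**Algorithm 1 (Thompson sampling with $n$ repetitions).** In each round $t=1,2,\dots$:

1. Draw an alternative $(f_t,b_t)$ from the posterior of $z^*$.
2. Play $b_t$ exactly $n$ times.
3. Update the posterior.

The case $n=1$ is ordinary Thompson sampling. Let $\mathrm{BR}(\mathcal Z,T)$ be the supremum of its expected regret over all priors and reward laws.

The analysis rests on the fact that any class of functions can be covered by a few sets that look like full products on a random tuple of actions. Identify a function $\sigma:\mathcal A\to\Sigma$ with its graph. Given $\mathcal G\subseteq\Sigma^{\mathcal A}$, call a subset of $\mathcal A\times\Sigma$ *realizable* if it lies in the graph of a member of $\mathcal G$.

**Lemma 1 (Containers).** *Let $\Sigma$ be finite, $\mathcal G\subseteq\Sigma^{\mathcal A}$, $\eta\in(0,1)$ and $B\ge1$. Let $\lambda:\mathcal A\to[0,\infty)$ satisfy $|\Sigma|\sum_b\lambda(b)\le B$. One can assign to each $\sigma\in\mathcal G$ a container $C$ with $\sigma\subseteq C\subseteq\mathcal A\times\Sigma$ such that:*

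*(a) At most $(1+K|\Sigma|)^{3B^2/\eta}$ different containers are used.*

*(b) Let $C$ be a container, and let $b_1,\dots,b_k$ be drawn independently from a distribution $\pi$ with $k^2\pi\le\lambda$. With probability at least $1-\eta$, every function on $\{b_1,\dots,b_k\}$ whose graph lies in $C$ is realizable.*

We now state the upper bounds.

**Theorem 2 (Regret).** *Let $\epsilon\in(0,\frac12]$ and $d=\mathtt M(\mathcal Z,\epsilon)+1$. Then*

$$\mathrm{BR}(\mathcal Z,T)\le8\epsilon T+O\Big(d^{9}\ln^{5}(2/\epsilon)\,\ln(K/\epsilon)\,\sqrt T\Big).$$

**Theorem 3 (Repetition).** *There is an absolute constant $C_0$ with the following property. Let $\epsilon\in(0,\frac12]$, and let $d>\mathtt S(\mathcal Z,\epsilon)$ be an integer. Run Algorithm 1 with $n\ge(2d/\epsilon)^{C_0}$ for at least $(2d/\epsilon)^{C_0}\ln^2K$ rounds. Then, for every prior and all reward laws, the expected regret per step is at most $9\epsilon$.*

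The proofs are in Appendix A. The difficulty is to choose what the algorithm should be learning. The optimal action has small entropy, but a round with large regret may reveal almost nothing about it. The whole reward function may have entropy of order $K$.

We instead track the optimal action together with a container of the reward function. Suppose a round with large regret reveals little about this pair. Then many containers, with different optimal actions, have nearly the same mean rewards. Their product structure turns those means into a masked star, which cannot be large. The containers depend on the current posterior and must sometimes be rebuilt. Two supermartingales bound how often this happens.

## 4 Lower bounds

**Theorem 4 (Lower bound).** *Suppose $\mathcal Z$ has a masked star of size $d$ and gap $g$. There is a finitely supported prior, whose optimal actions are those of the star, such that the following hold with Bernoulli rewards.*

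*(a) Thompson sampling has expected regret at least $gT/4$ for every $T\le\sqrt{d/10}$.*

*(b) If the star is plain, every algorithm that plays only actions of the star has expected regret at least $gT/4$ for every $T\le d/10$.*

The proof is in Appendix B. A value drawn at random from $\{\ell_{ij},u_{ij}\}$ with mean $c$ looks like $c$ until its action is played twice. Thompson sampling replays an action only as often as it believes that action to be optimal.

Let $m_{\rm TS}(\mathcal Z,\epsilon)$ be the least $T\ge1$ with $\mathrm{BR}(\mathcal Z,T)\le\epsilon T$. Theorem 2 at scale $\epsilon/9$ and Theorem 4(a) at scale $5\epsilon$ give our main conclusion.

**Corollary 5 (Characterization).** *For every $\mathcal Z$ and every $\epsilon\in(0,\frac12]$,*

$$\sqrt{\mathtt M(\mathcal Z,5\epsilon)/10}\;\le\;m_{\rm TS}(\mathcal Z,\epsilon)\;\le\;\tilde O\!\left(\frac{(\mathtt M(\mathcal Z,\epsilon/9)+1)^{18}\,\ln^2K}{\epsilon^2}\right),$$

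*where $\tilde O$ hides only constants and powers of $\ln(2/\epsilon)$.*

Thus, on any family of problems, Thompson sampling needs $\mathrm{poly}(\ln K,1/\epsilon)$ steps if and only if the masked dissimilarity dimension is $\mathrm{poly}(\ln K,1/\epsilon)$.

Some dependence on $\ln K$ is necessary. With Bernoulli rewards and a fixed random seed, an algorithm can reach fewer than $2^T$ actions in $T$ steps. So Example 1, whose dimension is constant, requires $\Omega(\ln K)$ steps when the optimal action is uniform.

## 5 Comparisons

### 5.1 Comparison with the dissimilarity dimension

The dissimilarity dimension $\mathtt d(\mathcal Z,\alpha,\epsilon)$ of [3] is the largest $d$ for which there are alternatives $(f_i,a_i)$, $i\le d$, and a level $c\le\alpha-\epsilon$ such that $f_i(a_i)\ge\alpha$ and $|f_j(a_i)-c|\le\epsilon/\sqrt d$ for all $i<j$. A plain star is such a sequence, with $\alpha=c+g$ and $\epsilon=g$. The masked dimension, however, is incomparable with $\mathtt d$.

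**Proposition 6.** *(a) In Example 1, $\mathtt M(\mathcal Z,\epsilon)\le16$ for all $\epsilon$. At a small constant scale, the dissimilarity dimension, the eluder dimension and the logarithm of the covering number are all $\Omega(K)$. So is the worst-case information ratio of [14].*

*(b) There is a class with optimal value $1$ such that $\mathtt d(\mathcal Z,1,\epsilon)=O(\ln K)$ for all $\epsilon$, while $\mathtt M(\mathcal Z,\frac12)=K$.*

By (b), the dissimilarity dimension does not control Thompson sampling unless a covering number accompanies it.

### 5.2 Comparison with optimal algorithms

A *sub-problem* is a finite set $\mathcal Z'\subseteq\mathcal Z$ in which the learner may play only actions that occur in the pairs of $\mathcal Z'$. Passing to a sub-problem can make learning harder only by removing actions, and any removed action was useful only for its information.

Let $m_{\rm sub}(\mathcal Z,\epsilon)$ be the least $T\ge1$ such that every sub-problem, with Bernoulli rewards, has an algorithm with expected regret at most $\epsilon T$ for all its targets.

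**Proposition 7.** *In Example 2, every sub-problem has an algorithm with regret $O(\ln K\cdot\ln(KT))$. Nevertheless, $\mathrm{BR}(\mathcal Z,T)\ge T/8$ for all $T\le\sqrt{K/10}$.*

Both propositions are proved in Appendix C. Repetition closes the gap in Proposition 7 for every class.

**Corollary 8.** *Let $\epsilon\in(0,\frac12]$ and $m=m_{\rm sub}(\mathcal Z,\epsilon/5)$. For a suitable $n=(m/\epsilon)^{O(1)}$, Algorithm 1 has expected regret per step at most $9\epsilon$ after $(m/\epsilon)^{O(1)}\ln^2K$ steps, under every prior.*

*Proof.* Theorem 4(b) gives $\mathtt S(\mathcal Z,\epsilon)<10m$. Apply Theorem 3 with $d=10m$. ∎

## 6 Conclusion

Up to polynomial factors in $\ln K$ and $1/\epsilon$, masked stars are the only obstruction to Thompson sampling. Plain stars obstruct every algorithm confined to their actions. The additional cost of masking comes from the failure to repeat actions, and repetition removes it.

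The exponents in Corollary 5 are far apart, and we have not optimized them. Our lower bound uses Bernoulli rewards, so the characterization concerns the worst bounded noise. A particular noise model may have a smaller dimension. We also do not know whether an adaptive number of repetitions gives regret $\tilde O(\mathrm{poly}(\mathtt S)\sqrt T)$.

## References

1. A. Bakhtiari, T. Lattimore, C. Szepesvári. Thompson sampling for bandit convex optimisation. COLT, 2025.
2. J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. J. Amer. Math. Soc., 2015.
3. N. Brukhim, M. Dudík, A. Pacchiano, R. Schapire. A unified model and dimension for interactive estimation. arXiv:2306.06184.
4. N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. arXiv:2506.14746.
5. M. Campos, W. Samotij. Towards an optimal hypergraph container lemma. 2024.
6. F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.
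7. S. Dong, B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. NeurIPS, 2018.
8. P. Erdős. Some remarks on the theory of graphs. Bull. Amer. Math. Soc., 1947.
9. D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.
10. S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
11. S. Hanneke, K. Wang. A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597.
12. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.
13. D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
14. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
15. D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. Operations Research, 2018.
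16. D. Saxton, A. Thomason. Hypergraph containers. Invent. Math., 2015.
17. M. Sellke, G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.
18. W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. Biometrika, 1933.

## A Missing proofs of Section 3

### A.1 Proof of Lemma 1

Let $R\subseteq\mathcal A\times\Sigma$ contain each point $(b,y)$ independently with probability $1-e^{-\lambda(b)}$. Put $Z(S)=\Pr[S\cup R\text{ is realizable}]$ and $\theta=\eta/(3B)$.

**Construction.** Given $\sigma$, start with $S=\emptyset$. While some $v\in\sigma$ has $Z(S\cup\{v\})\le(1-\theta)Z(S)$, add it to $S$. Since $S\subseteq\sigma$, we always have $Z(S)\ge\Pr[R=\emptyset]\ge e^{-B}$. The process therefore stops with $|S|\le B/\theta$. Define

$$C=\{v: Z(S\cup\{v\})>(1-\theta)Z(S)\}.$$

This set contains $\sigma$ and depends only on $S$, which proves (a).

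**A random subset of $C$ is usually realizable.** Let $P$ be the law of $R$. Let $Q$ be its law given the event $\mathcal E$ that $S\cup R$ is realizable. Let $D$ be the $Q$-average of the KL divergence between the laws of $R\cap C$ given $R\setminus C$ under $Q$ and under $P$. Subsets of realizable sets are realizable, so

$$D=\mathbb E_Q\ln\frac1{P(\mathcal E\mid R\setminus C)}\ge\ln\frac1{P(R\cap C\text{ is realizable})}.$$

Because $P$ is a product measure, the chain rule and convexity bound $D$ by a sum over $v=(b,y)\in C$. The term for $v$ is the $Q$-average divergence of the indicator of $v\in R$, given all the other indicators.

If $S\cup R\cup\{v\}$ is realizable, this divergence is zero. Otherwise $v$ is forced to be absent, and the divergence is $\lambda(b)$. The second case has $Q$-probability $1-Z(S\cup\{v\})/Z(S)<\theta$. Hence $D\le\theta B$, and

$$P(R\cap C\text{ is not realizable})\le\theta B=\eta/3.\tag{1}$$

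**From random subsets to all functions.** Call $\mathbf b=(b_1,\dots,b_k)$ *bad* if some function on its entries has an unrealizable graph inside $C$. Fix one such graph $F(\mathbf b)$. Let $\beta$ be the probability that $\mathbf b\sim\pi^k$ is bad, and suppose $\beta>0$. Define

$$X(R)=\mathbb E_{\mathbf b}\left[\mathbf 1\{\mathbf b\text{ bad}\}\,\frac{\mathbf 1\{F(\mathbf b)\subseteq R\}}{P(F(\mathbf b)\subseteq R)}\right].$$

Then $\mathbb EX=\beta$. In $\mathbb EX^2$, a pair of bad tuples contributes $\prod_{v\in F(\mathbf b)\cap F(\mathbf b')}1/P(v\in R)$. Each graph has one point per action, and $1/(1-e^{-x})\le1+1/x$. So the contribution is at most

$$\prod_{j=1}^k\Big(1+\frac{\mathbf 1\{b'_j\text{ occurs in }\mathbf b\}}{\lambda(b'_j)}\Big).$$

For fixed $\mathbf b$, its mean over $\mathbf b'\sim\pi^k$ is at most $(1+k/k^2)^k\le3$. Thus $\mathbb EX^2\le3\beta$, and Cauchy–Schwarz gives $P(X>0)\ge\beta/3$. If $X>0$, then $R\cap C$ is not realizable. By (1), $\beta\le\eta$. ∎

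### A.2 Rounds with large regret

Sections A.2–A.4 apply to Algorithm 1 with any $n$, run for $T$ rounds. The subscript $t$ denotes conditioning on the actions and rewards before round $t$. Let $L=\lceil\log_2(2/\epsilon)\rceil$.

The *type* of $(f,a)$ is $w=(a_w,\alpha_w)$, where $a_w=a$ and $\alpha_w=\min\{1,\epsilon\lceil f(a)/\epsilon\rceil\}$. Thus $\alpha_w-\epsilon\le\max f\le\alpha_w$. Let $W$ be the type of $z^*$. Its entropy satisfies $H(W)\le\ln(2K/\epsilon)$. Define

$$p_t(w)=\Pr\nolimits_t[W=w],\qquad \bar f_t=\mathbb E_tf^*,\qquad g_t(w)=\alpha_w-\bar f_t(a_w),$$

$$R_t=\sum_wp_t(w)g_t(w),\qquad \Gamma_t(w)=\epsilon+\mathbb E_t|\alpha_w-f^*(a_w)|.$$

The conditional expected regret of each play in round $t$ is at most $R_t$. For fixed $w$, the process $\Gamma_t(w)$ is a martingale in $[\epsilon,2]$, and $\Gamma_t(w)\ge g_t(w)$.

Let $V$ be a function on $\mathcal Z$ with finitely many values, possibly chosen using the past. We call its level sets *cells*. For a cell $v$ of positive posterior probability, let $m_v=\mathbb E_t[f^*\mid z^*\in v]$. Let $\tau_t(v,b)$ be the total variation distance between the predictive laws of the $n$ rewards of action $b$ with and without conditioning on $z^*\in v$. Then

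$$|m_v(b)-\bar f_t(b)|\le\tau_t(v,b).\tag{2}$$

Put $J_t(V)=\mathbb E_t[\tau_t(V(z^*),b_t)^2]$, and let $H_t$ denote posterior entropy. The action $b_t$ is conditionally independent of $z^*$, so Pinsker's inequality gives

$$2J_t(V)\le H_t(V)-\mathbb E_tH_{t+1}(V).\tag{3}$$

Call round $t$ *costly* if $R_t\ge8\epsilon$ and $R_t\ge8\sqrt{J_t(W)}$. By (3) and Cauchy–Schwarz,

$$\mathbb E\sum_{t\text{ not costly}}R_t\le8\epsilon T+8\sqrt{T\ln(2K/\epsilon)}.\tag{4}$$

**Lemma 9.** *Each costly round can be given a label $(\gamma,q)$ from a fixed set of at most $2L^2$ labels, with $4\epsilon\le\gamma\le1$ and $0<q\le1$, such that the sets*

$$G_t=\{w:\gamma\le g_t(w)<2\gamma\},\qquad U_t=\{w:\Gamma_t(w)\ge\gamma/4\}$$

*satisfy $p_t(G_t)\ge q$, $\;R_t\le8L\gamma q$ and $p_t(U_t)\le128Lq$.*

*Proof.* Types with $g_t(w)<4\epsilon$ contribute at most $R_t/2$ to $R_t$. Hence one of the at most $L$ values $\gamma\in\{4\epsilon,8\epsilon,16\epsilon,\dots\}\cap(0,1]$ has $\gamma\,p_t(G_t)\ge R_t/(4L)$. Let $q$ be the power of two with $q\le p_t(G_t)<2q$. Then $R_t\le8L\gamma q$. In particular $q\ge\epsilon/L>2^{-2L}$, which bounds the number of labels.

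For the last claim, put $\beta=\mathbb E_t\bar f_t(b_t)$, so that $\mathbb E_t\alpha_W-\beta=R_t$. Since $m_W\le\alpha_W$ pointwise, (2) gives $\mathbb E_t(\beta-\alpha_W)_+\le\sqrt{J_t(W)}$. Therefore $\mathbb E_t|\alpha_W-\beta|\le R_t+2\sqrt{J_t(W)}$.

Draw $w\sim p_t$ independently of $z^*$. Then

$$\mathbb E_t\Gamma_t(w)\le\epsilon+\mathbb E_t|\alpha_w-\alpha_W|+\mathbb E_t[\alpha_W-f^*(a_w)]\le\epsilon+3R_t+4\sqrt{J_t(W)}\le4R_t.$$

Markov's inequality gives $p_t(U_t)\le16R_t/\gamma\le128Lq$. ∎

### A.3 Rebuilding the containers

Fix a label $(\gamma,q)$ and consider the costly rounds that carry it. Containers are rebuilt at some of these rounds, which we call *anchors*. The first such round is an anchor. At a later one, $t$, let $s$ be the latest anchor and put

$$G'_t=\{w\in G_t\cap U_s:\ p_t(w)\le2p_s(w)\}.\tag{5}$$

If $p_t(G'_t)\ge q/2$, set $s(t)=s$. Otherwise make $t$ an anchor. At every anchor set $s(t)=t$ and redefine $G'_t=G_t$. Since $G_t\subseteq U_t$, in all cases (5) holds with $s=s(t)$, and $p_t(G'_t)\ge q/2$.

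Let $t_1<\dots<t_N$ be the anchors. Put $t_0=1$, and $t_i=T+1$ for $i>N$. These are bounded stopping times.

**Lemma 10.** $q\,\mathbb EN\le37\ln(2K/\epsilon)$.

*Proof.* Let $X_t=1/p_t(W)$ and $X'_t=\Gamma_t(W)/p_t(W)$. Both are positive supermartingales in the filtration generated by the history and $W$. Indeed, for any nonnegative martingale $Y_t$ of the history,

$$\mathbb E_t\Big[\mathbf 1\{W=w\}\frac{Y_{t+1}}{p_{t+1}(w)}\Big]=\mathbb E_t\big[Y_{t+1}\mathbf 1\{p_{t+1}(w)>0\}\big]\le Y_t,$$

and we divide by $p_t(w)$.

The function $\kappa(x)=x-1-\ln x$ is nonnegative, and it exceeds $1/6$ outside $[\frac12,2]$. Optional stopping gives

$$\mathbb E\sum_i\kappa(X_{t_{i+1}}/X_{t_i})\le\mathbb E\ln(X_1/X_{T+1})\le H(W).$$

The same sum for $X'$ is at most $H(W)+\ln(2/\epsilon)$. So the expected number of indices $i$ at which either ratio leaves $[\frac12,2]$ is at most $18\ln(2K/\epsilon)$.

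Let $s<t$ be consecutive anchors. With posterior probability more than $q/2$ at time $t$, the type $W$ lies in $G_t$ but outside the set in (5). On that event there are two cases. If $p_t(W)>2p_s(W)$, then $X_t/X_s<\frac12$. Otherwise $W\notin U_s$, so $\Gamma_t(W)\ge\gamma>4\Gamma_s(W)$ and $X'_t/X'_s>2$. Hence $\frac q2\,\mathbb E(N-1)_+\le18\ln(2K/\epsilon)$. ∎

Fix an integer $k\ge2$ and $\delta\in(0,1)$, to be chosen later. Encode an alternative $(f,a)$ of type $w$ by the function

$$\sigma(b)=\Big\lfloor\log_{1+\delta}\frac{\alpha_w-f(b)+\epsilon}{\epsilon}\Big\rfloor.$$

The alphabet has size $|\Sigma|\le3L/\delta$. If $f$ and $f'$ have the same type $w$ and the same code at $b$, then

$$|f(b)-f'(b)|\le\delta\,(\alpha_w-f'(b)+\epsilon).\tag{6}$$

At an anchor $s$, set

$$\lambda(b)=\frac{4k^2}{q}\sum_{w\in U_s:\,a_w=b}p_s(w).$$

By Lemma 9, $\sum_b\lambda(b)\le512Lk^2$. For each $w\in U_s$, apply Lemma 1 to the codes of the alternatives of type $w$, with this $\lambda$, with $\eta=1/(2k)$ and with $B=1536L^2k^2/\delta$. The logarithm of the number of containers for each type is at most

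$$h=O\big(k^5\delta^{-2}L^4\ln(K/(\epsilon\delta))\big).$$

Let $V_s(z)$ record the type of $z$ and, if that type is in $U_s$, the container of its code. Lemma 9 gives $H_s(V_s\mid W)\le128Lqh$. For a costly round write $J_t=J_t(V_{s(t)})$.

**Lemma 11.** $\displaystyle\mathbb E\sum_{t\text{ costly}}J_t=O\big(k^5\delta^{-2}L^7\ln^2(K/(\epsilon\delta))\big)$.

*Proof.* Fix a label. On the event $i\le N$, the function $V=V_{t_i}$ is fixed from round $t_i$ onward. Given the history at $t_i$, inequality (3) and optional stopping bound the expected sum of $2J_t(V)$ over $t_i\le t<t_{i+1}$ by the expectation of

$$H_{t_i}(V)-H_{t_{i+1}}(V)\le H_{t_i}(W)-H_{t_{i+1}}(W)+128Lqh.$$

Here we used that $V$ determines $W$. Summing over $i$ gives at most $H(W)+128Lh\,q\,\mathbb EN$. Apply Lemma 10 and sum over the labels. ∎

### A.4 Sampling cells

**Lemma 12.** *In a costly round $t$ with label $(\gamma,q)$, there are cells $v_1,\dots,v_k$ of $V_{s(t)}$, with types $w_i=(a_i,\alpha_i)\in G_t$, such that:*

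*(a) $\tau:=\max_{i\ne j}\tau_t(v_i,a_j)\le4k\sqrt{J_t}/q$.*

*(b) If $\tau<\gamma/2$, then the actions $a_i$ are distinct, and the following holds for every $i$. For each $j\ne i$, let $y'_j$ be the value at $a_j$ of any member of $v_i$, where the member may depend on $j$. Then a single alternative $(f,a_i)\in\mathcal Z$ satisfies*

$$f(a_i)\ge\alpha_i-\epsilon\qquad\text{and}\qquad|f(a_j)-y'_j|\le\delta(\alpha_i-y'_j+\epsilon)\quad\text{for all }j\ne i.$$

*Proof.* Draw $k$ independent alternatives from the posterior conditioned on having a type in $G'_t$, and take their cells. This conditioning multiplies probabilities by at most $2/q$. So the sum of $\tau_t(v_i,a_j)^2$ over $i\ne j$ has mean at most $4k^2J_t/q^2$. By Markov's inequality, (a) holds with probability at least $3/4$.

By (5), each $w_i$ lies in $U_{s(t)}$, and the law $\pi$ of each action satisfies $k^2\pi\le\lambda$. Condition on the $i$th draw, and apply Lemma 1(b) to its container and the other $k-1$ actions. A union bound shows that the conclusion of Lemma 1(b) holds for all $i$ with probability at least $1/2$. Fix an outcome in which this and (a) both hold.

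We have $m_{v_i}(a_i)-\bar f_t(a_i)\ge g_t(w_i)-\epsilon\ge\gamma/2$. By (2), if $a_i=a_j$ for some $j\ne i$, then $\tau\ge\gamma/2$. This proves distinctness.

Finally, the codes of the chosen members lie in the container of $v_i$. Hence one alternative of type $w_i$ has all the prescribed codes at the actions $a_j$. Now apply (6). ∎

### A.5 Proof of Theorem 2

Take $n=1$, $\delta=1/(12d)$ and $k=36d^2$. We claim that $\tau>\delta\gamma$ in Lemma 12. Suppose not, and put $c_j=\bar f_t(a_j)$. For $i\ne j$, (2) gives

$$c_j\le m_{v_i}(a_j)+\delta\gamma\le\alpha_i+\delta\gamma<c_i+3\gamma.$$

So the $c_j$ are covered by $36d$ intervals of length $\delta\gamma$. Keep $d$ indices from one interval, and let $c$ be the smallest of their values $c_j$. For kept indices $i\ne j$,

$$|m_{v_i}(a_j)-c|\le2\delta\gamma,\qquad c+\gamma\le\alpha_i\le c+2\gamma+\delta\gamma.$$

The cell $v_i$ has members whose values $\ell'_{ij}$ and $u'_{ij}$ at $a_j$ satisfy $\ell'_{ij}\le m_{v_i}(a_j)\le u'_{ij}$. Put $\ell_{ij}=\min\{\ell'_{ij},c\}$ and $u_{ij}=\max\{u'_{ij},c\}$. Each differs from its primed version by at most $2\delta\gamma$.

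Given $i$ and $y\in\prod_{j\ne i}\{\ell_{ij},u_{ij}\}$, apply Lemma 12(b) to the corresponding primed values. Since $\epsilon\le\gamma/4$, the resulting alternative has $f(a_i)\ge c+\gamma/2$ and

$$|f(a_j)-y_j|\le2\delta\gamma+\delta\big(2\gamma+3\delta\gamma+\epsilon+|y_j-c|\big)\le\delta\big(5\gamma+|y_j-c|\big)\le\frac{\gamma/2+|y_j-c|}{d}.$$

This is a masked star of size $d$ and gap $\gamma/2\ge\epsilon$, contradicting $d>\mathtt M(\mathcal Z,\epsilon)$.

The claim, together with Lemmas 9 and 12(a), shows that in every costly round

$$R_t\le8L\gamma q\le32Lk\sqrt{J_t}/\delta=O(Ld^3)\sqrt{J_t}.$$

Since $d\le K+1$, Cauchy–Schwarz and Lemma 11 give

$$\mathbb E\sum_{t\text{ costly}}R_t=O\big(d^9L^{9/2}\ln(K/\epsilon)\sqrt T\big).$$

Adding (4) completes the proof. ∎

### A.6 Proof of Theorem 3

Put $\delta=1/(12d)$ and $\omega=\delta\epsilon$. Partition $[0,1]$ into $N_0\le2/\omega$ intervals of length at most $\omega$, and take $k=dN_0\lceil2/\epsilon\rceil$. For large enough $C_0$, Hoeffding's inequality shows that the average of $n$ rewards misses its mean by more than $\omega$ with probability at most $\epsilon\omega/4$.

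We claim that $\tau\ge\epsilon\omega/2$ in Lemma 12. Suppose not. The variable $\alpha_j-f^*(a_j)$ is at most $1$ and has posterior mean at least $\gamma$. It is therefore at least $2\epsilon$ with posterior probability at least $\gamma-2\epsilon\ge2\epsilon$. So some interval, with left endpoint $c_j\le\alpha_j-2\epsilon$, contains $f^*(a_j)$ with posterior probability at least $\epsilon\omega$.

Consequently, the average reward of $a_j$ is within $2\omega$ of $c_j$ with predictive probability at least $3\epsilon\omega/4$. If no member of $v_i$ had a value at $a_j$ within $3\omega$ of $c_j$, this probability would be at most $\epsilon\omega/4$ given $z^*\in v_i$. Since $\tau<\epsilon\omega/2$, such a member exists for all $i\ne j$.

The $\alpha_j$ take at most $\lceil2/\epsilon\rceil$ values, so $d$ indices share the same pair $(\alpha_j,c_j)=(\alpha,c)$. Put $g=\alpha-\epsilon-c\ge\epsilon$. For each of these indices $i$, Lemma 12(b) gives an alternative with $f(a_i)\ge c+g$ that satisfies, at the other $d-1$ actions,

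$$|f(a_j)-c|\le3\omega+\delta(g+2\epsilon+3\omega)\le7\delta g\le g/d.$$

This is a plain star of size $d>\mathtt S(\mathcal Z,\epsilon)$, a contradiction.

In every costly round we thus have

$$R_t\le8Lq\le64Lk\sqrt{J_t}/(\epsilon\omega)=O(Ld^3\epsilon^{-4})\sqrt{J_t}.$$

Since $k=O(d^2/\epsilon^2)$, Lemma 11 and (4) bound the expected regret per step by

$$8\epsilon+O\Big(d^9\epsilon^{-9}L^{9/2}\ln(Kd/\epsilon)\big/\sqrt T\Big).$$

This is at most $9\epsilon$ when $T\ge(2d/\epsilon)^{C_0}\ln^2K$ and $C_0$ is large enough. ∎

## B Missing proofs of Section 4

### B.1 Proof of Theorem 4

Both claims are vacuous unless $d\ge10$. Draw $I$ uniformly from $\{1,\dots,d\}$. Given $I$, draw $y_j\in\{\ell_{Ij},u_{Ij}\}$ independently with mean $c$, for $j\ne I$. Let the target be a fixed alternative supplied by Definition 1 for $(I,y)$. Then $|f^*(a_j)-y_j|\le2/d$ for $j\ne I$. Generate the reward at step $t$ as $\mathbf 1\{\xi_t\le f^*(b_t)\}$, where the $\xi_t$ are independent and uniform on $[0,1]$.

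**A reference run.** Regard the algorithm as a rule that maps histories and random seeds to actions of the star, extended arbitrarily to impossible histories. Run a second copy with the same seeds and with rewards $\mathbf 1\{\xi_t\le x_t\}$. Here $x_t=y_j$ if this copy plays $a_j$ for the first time and $j\ne I$. Otherwise $x_t=c$.

Given $I$ and the reference history, each reference reward is Bernoulli with mean $c$. So the reference history is independent of $I$.

Let $B_t$ be the event that the reference run plays $a_I$ by step $t$, or that $|\xi_s-x_s|\le2/d$ for some $s<t$. Then

$$\Pr[B_t]\le t/d+4t/d=5t/d.$$

**Part (b).** Here $x_t=c$ always, so outside $B_T$ the two runs play the same $T$ actions. Each of them has regret at least $g(1-1/d)$. Since $\Pr[B_T]\le1/2$, the claim follows.

**Part (a).** Let $D_t$ be the event that the first $t$ real actions are distinct. Outside $B_t$, induction shows that the runs play the same actions up to step $t$ or their first repeated action, whichever comes first. Hence $E_t=D_t\setminus B_t$ is also the event that $B_t$ fails and the first $t$ reference actions are distinct.

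Given the history, Thompson sampling's next action has the same law as $a^*$. Therefore

$$\Pr[D_t\setminus D_{t+1}]=\Pr\big[D_t\text{ and }a^*\in\{b_1,\dots,b_t\}\big]\le\Pr[B_t].$$

Summing, we get $\Pr[E_t]\ge1-\sum_{s\le t}5s/d\ge1/2$ for all $t\le\sqrt{d/10}$.

Condition on $I$, the seeds, the variables $\xi_s$ for $s<t$, and the values $y_j$ already used by the reference run. These determine $E_t$. On $E_t$, they also determine the action $b_t=a_j$, and its value $y_j$ still has its prior law.

Let $\Delta\ge0$ be the regret at step $t$, and put $e=\mathbb E|y_j-c|$, with expectations taken under this conditioning. By Definition 1,

$$\Delta\ge g+c-y_j-(g+|y_j-c|)/d.$$

If $e\le2g$, taking expectations gives $\mathbb E\Delta\ge g(1-3/d)$. If $e>2g$, we use $\Delta\ge(1-1/d)(c-y_j)_+$, which gives $\mathbb E\Delta\ge(1-1/d)e/2$. In both cases $\mathbb E\Delta\ge g/2$. So each step has expected regret at least $g/4$. ∎

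## C Missing proofs of Section 5

### C.1 Proof of Proposition 6

**(a)** In a masked star of size $d\ge3$, choose three actions $a_j<a_i<a_{j'}$. Every alternative with optimum $a_i$ has value at least $\frac12$ at one of $a_j,a_{j'}$, and at most $\frac14$ at the other. Choosing both lower values in Definition 1 forces $c+2/d\ge\frac12$. Choosing both upper values forces $c-2/d\le\frac14$. Hence $d\le16$.

For each $j$, take an alternative with optimum $j$ that vanishes to the left of $j$. This sequence gives $\mathtt d(\mathcal Z,1,\frac12)\ge K$. The eluder dimension is then $\Omega(K)$ by the comparison theorem of [3]. The class contains $2^{K-1}$ functions at mutual sup-distance at least $\frac14$, which gives the covering bound.

The information ratio is the squared one-step regret divided by the information gained about $a^*$. Choose the optimum and the low side uniformly, with values $0$ on the low side and $\frac12$ on the other, and use Bernoulli rewards. Given $a^*$, every other action returns a Bernoulli$(\frac14)$ reward. The first step therefore has constant regret and gains at most $(\ln4)/K$ nats.

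**(b)** Color the pairs of actions red and blue so that every monochromatic set has size $O(\ln K)$, which is possible by [8]. Take all $(f,i)$ with $f(i)=1$, with $f(j)=\frac12$ when $\{i,j\}$ is red, and with $f(j)\in\{\frac14,\frac34\}$ when $\{i,j\}$ is blue. The $K$ actions form a masked star with $c=g=\frac12$.

Now consider a sequence witnessing $\mathtt d(\mathcal Z,1,\epsilon)=d\ge100$. For $i<j$, we have $0\le f_j(a_i)\le1-0.9\epsilon$. So the actions are distinct and $\epsilon\le10/9$. The values $f_j(a_i)$ lie in an interval of length at most $2/9<\frac14$, so they are all equal. The actions thus form a monochromatic set, and $d=O(\ln K)$. ∎

### C.2 Proof of Proposition 7

The $K$ actions form a masked star with $c=g=\frac12$, so Theorem 4(a) gives the lower bound.

In any sub-problem, $O(\ln(KT))$ plays of an action identify its value with probability at least $1-1/(KT)$. The value $1$ identifies the optimum. The value $\frac12$ places the optimum to the left, and the values $\frac14$ and $\frac34$ place it to the right. Binary search over the available actions finds the optimum after $O(\ln K)$ such tests, and the algorithm plays it from then on. ∎
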